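# Free-fermionic states in an unknown encoding: Finding the Majorana operators, tomography and testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient algorithms for learning and testing free-fermionic states assume that the Majorana operators are known. We show that these operators can be found from the state itself. Given copies of a pure free-fermionic state hidden by an arbitrary unknown Clifford circuit, our algorithm recovers the fermion-to-qubit encoding and then learns the state in trace distance. It works by fitting one cubic polynomial over $\mathbb F_2$ to Bell samples. Its cost is polynomial in the system size and in the inverse of a single parameter of the state, which we bound in three ways. The parameter is constant for random free-fermionic states. It is inverse polynomial for *every* free-fermionic state after a local random perturbation of inverse-polynomial strength. For large systems, it is also bounded below by the $3\times3$ minors of the correlation matrix. We further prove that a large state determines its encoding exactly when its correlation matrix has no nontrivial cut of rank at most two, and that these are exactly the states for which the parameter is positive. The algorithm certifies its output, so it also gives a test of Gaussianity that refers to no encoding.

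## I. Introduction

A free-fermionic state is fixed by its correlation matrix. Bittel, Mele, Eisert and Leone [1] made this quantitative through sharp trace-distance bounds, and derived efficient algorithms for testing and tomography. Later work reached the optimal number of copies for tomography [2] and a mode-independent number for testing [3].

All of these algorithms need to know which qubit operators represent the fermions. The Jordan–Wigner transformation is one choice among $2^{\Theta(n^2)}$. Others include the Bravyi–Kitaev and ternary-tree encodings, and local encodings with auxiliary qubits [4,5]. In Kitaev's honeycomb model the fermions are emergent, and finding them is the main step in solving the model [6]. A state that is free in one encoding generally fails a Gaussianity test written for another. Can one discover that a state is free without being told what the fermions are?

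A change of Pauli encoding is a Clifford unitary. The states in question are therefore those prepared by a matchgate circuit followed by a Clifford circuit, a family that contains all stabilizer states and all pure free-fermionic states [7]. Each of these two subfamilies has an efficient learning algorithm, but neither algorithm applies to the combination. The correlation matrix consists of $O(n^2)$ Pauli expectation values, and we do not know which ones they are among exponentially many.

In this work we give an algorithm that finds them. It runs in polynomial time for every Clifford circuit, provided that the underlying free-fermionic state is not close to degenerate. Small local calibration errors remove the degeneracy from any state, whether it is a product state, a gapped ground state or a highly entangled one. For a random state on $n$ modes, $O(n^3)$ copies suffice, which is within the budget of the tomography algorithm of Ref. [1] for a known encoding. We also characterize when the Majorana operators are determined by the state.

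Section II fixes notation. Section III states the results on recovering the encoding, and Section IV applies them to tomography and testing. Sections V and VI discuss earlier work and what remains open. The proofs are in the supplemental material.

## II. Preliminaries

Let $\gamma_1,\dots,\gamma_m$, with $m=2n$, be the Jordan–Wigner Majorana operators on $n$ qubits. We assume $n\ge6$ throughout. The correlation matrix of a state has entries $\Gamma_{jl}=-\frac i2\langle[\gamma_j,\gamma_l]\rangle$. A state $g$ is pure and free-fermionic (Gaussian) exactly when $\Gamma$ is orthogonal. We write $\Gamma_{A,B}$ for the submatrix with rows $A$ and columns $B$.

An *encoding* of $n$ modes in $N\ge n$ qubits is an $N$-qubit Clifford unitary $C$. A state is *free in the encoding $C$* if it has the form
$$|\psi\rangle=C\big(|g\rangle\otimes|0^{N-n}\rangle\big)\tag{1}$$
with $g$ pure and free-fermionic. The *check group* of $C$ is generated by the images under $C$ of the parity $Z_1\cdots Z_n$ and of $Z_{n+1},\dots,Z_N$. The *bilinears* of $C$ are the Pauli operators $C\,i\gamma_j\gamma_l\,C^\dagger$ with $j\ne l$. Two encodings of $n$ modes are *equivalent* if, up to phases, they have the same check group and the same set of bilinears modulo that group.

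A *Bell sample* is the outcome of measuring two copies of a state in the Bell basis, qubit by qubit. It reveals the eigenvalue of $P\otimes P$ for every Pauli operator $P$. For the state $g$, write $(-1)^{x_j}$ for the eigenvalue of $\gamma_j\otimes\gamma_j$, and let $\mu$ be the distribution of $x\in\mathbb F_2^m$. Bravyi's identity $\sum_j\gamma_j\otimes\gamma_j|g\rangle|g\rangle=0$ [8,9] says that $\mu$ is supported on the *slice*
$$\Sigma=\{x\in\mathbb F_2^m:|x|=n\}.$$
By a *cubic* we mean a polynomial over $\mathbb F_2$ of degree at most three.

**Definition 1 (Cubic gap).** The cubic gap of $g$ is
$$\kappa(g)=\min\big\{\mu(h=1):\ h\text{ is a cubic that does not vanish identically on }\Sigma\big\}.$$

The gap is a property of $g$ and does not involve $C$. Taking $h=x_1$ shows that $\kappa(g)\le1/2$.

## III. Recovering the encoding

**Problem 1.** Given copies of a state of the form (1), with $C$, $g$ and $n$ unknown, find an encoding equivalent to $C$ in which the state is free.

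**Theorem 1 (Recovery of the encoding).** *Given $\kappa,\delta\in(0,1)$, Algorithm 1 solves Problem 1 with probability at least $1-\delta$, for every Clifford unitary $C$ and every $g$ with $\kappa(g)\ge\kappa$. It uses*
$$O\!\left(\frac{N+n^3+\log(1/\delta)}{\kappa}\right)$$
*copies, Clifford measurements on at most two copies at a time, and time $\mathrm{poly}(N,1/\kappa,\log(1/\delta))$.*

The idea is as follows. In unknown affine coordinates, all Bell samples have the same Hamming weight. Modulo 4, this weight only records that the two copies are symmetric under exchange. Modulo 8, it has degree three and does depend on the encoding. We therefore compute the weight of each sample in a fixed reference encoding and fit a cubic to its next binary digit. This is a linear system over $\mathbb F_2$. The third derivative of the solution describes how sets of hidden Majorana operators intersect, which lets us split these sets down to single bilinears.

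**Bounds on the cubic gap.** A *brickwork circuit* consists of gates $\exp(\theta\gamma_j\gamma_{j+1}/2)$, with layers alternating between all odd $j$ and all even $j$. In the Jordan–Wigner picture these are $Z$ rotations and nearest-neighbour $XX$ rotations.

**Theorem 2 (The cubic gap is large).** *There are absolute constants $c_1,c_2,n_0>0$ for which the following hold.*

*(a) Random states. If $g$ is uniformly random among pure free-fermionic states, then $\kappa(g)\ge c_1$ with probability $1-e^{-\Omega(n)}$.*

*(b) Arbitrary states with small local errors. Let $\sigma,\delta\in(0,1]$. Let $g$ be obtained from any pure free-fermionic state by a brickwork circuit of depth $36$ whose angles are independent, each with density at most $1/\sigma$ on the circle. With probability at least $1-\delta$,*
$$\kappa(g)\ge(\delta\sigma/n)^{c_2}.$$

*(c) A bound from the correlation matrix. If $n\ge n_0$, every pure free-fermionic state satisfies*
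$$\kappa(g)\ge2^{-12}\min_{A,B}\,(\det\Gamma_{A,B})^2,$$
*where $A,B\subset[m]$ range over disjoint sets of size three.*

Part (b) is a smoothed analysis in the sense of Spielman and Teng [10]. The angles are drawn once and are the same for all copies. Angles uniform in $[0,\sigma]$ move the state by at most $36n\sigma$ in trace norm, so the perturbation may be any inverse polynomial. Part (b) also covers every brickwork circuit of depth at least 36 with independent calibration errors of width $\sigma$, and hence random circuits at all such depths.

**When a state determines its fermions.** Some condition on $g$ is necessary in Problem 1, because a state can be free in inequivalent encodings. Positivity of the gap is the exact condition.

**Theorem 3 (Uniqueness of the Majorana operators).** *Let $n\ge n_0$ and let $\psi$ be as in Eq. (1). The following are equivalent.*

1. *Every encoding of $n$ modes in which $\psi$ is free is equivalent to $C$.*
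2. *$\operatorname{rank}\Gamma_{S,S^c}\ge3$ for every $S\subset[m]$ with $3\le|S|\le m-3$.*
3. *$\kappa(g)>0$.*

So whenever the state determines its encoding, Algorithm 1 finds it from sufficiently many copies.

## IV. Tomography and property testing

Once the encoding is found, it can be undone and the correlation matrix can be measured. The resulting hypothesis can then be checked on fresh copies.

**Theorem 4 (Certified tomography in an unknown encoding).** *Given $\kappa,\varepsilon,\delta\in(0,1)$ and copies of an arbitrary $N$-qubit state $\rho$, there is an algorithm that either rejects or outputs a matchgate circuit and a Clifford circuit preparing a state $\hat\psi$. It has two guarantees.*

*(i) If $\rho$ has the form (1) with $\kappa(g)\ge\kappa$, then with probability at least $1-\delta$ it outputs $\hat\psi$ with $\|\hat\psi-\rho\|_1\le\varepsilon$.*

*(ii) For every $\rho$, pure or mixed, the probability that it outputs $\hat\psi$ with $\|\hat\psi-\rho\|_1>\varepsilon$ is at most $\delta$.*

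*It runs in time $\mathrm{poly}(N,1/\kappa,1/\varepsilon,\log(1/\delta))$, and the number of copies is*
$$O\!\left(\frac{N^3+\log(1/\delta)}\kappa+\frac{N^3}{\varepsilon^2}\log\frac N\delta\right).$$

This is also a property test. With high probability it accepts the states in (i), and it rejects every state that is more than $\varepsilon$ away from the pure free-fermionic states of *all* encodings.

**Mixed states.** With a known encoding, all mixed free-fermionic states can be learned efficiently [1]. An elementary example shows that this should not be expected here. Fix $\lambda\in(0,1)$ and let $Z^s=\bigotimes_jZ^{s_j}$ for $s\in\mathbb F_2^{N-1}$. The state $2^{-N}(I+\lambda Z^{s}\otimes Z)$ is a CNOT circuit applied to a diagonal product state, and a copy of it is a noisy-parity example with secret $s$. It has trace-norm distance $\lambda$ from the maximally mixed state.

Suppose a learner returns an encoding and a correlation matrix with error $\lambda/4$. The spectrum of its hypothesis is an explicit product distribution, whose distance from uniform can be estimated by sampling. An efficient learner for all mixed states would thus solve the decision version of learning parity with noise.

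## V. Related works

The closest results are those of Haug [11] and of Aguilar, Jerbi, Eisert and Bittel [12]. They solve quadratic equations satisfied by Bell samples to find tensor-product structure hidden by a Clifford circuit. This extends the linear equations of Montanaro's stabilizer algorithm [13]. For a state with $\kappa(g)>0$, the argument of Lemma 2 below shows that the only linear and quadratic equations come from the checks and from exchange symmetry. Once the checks are removed, there is no hidden product cut, and the first informative equation has degree three.

Grewal and Liang [14] learn a product of a matchgate unitary and a Clifford unitary from queries to the unitary. They use its action on the known Jordan–Wigner operators, which is not available from copies of a state. Learning algorithms for states with few non-Clifford gates [15] or few non-Gaussian gates [16] have a cost exponential in the number of such gates, and neither number is restricted here. Projansky, Necaise and Whitfield [7] studied the classical simulation of Clifford–matchgate circuits. Chapman and Flammia [17] recognize free-fermionic *Hamiltonians* from their list of Pauli terms. We know of no earlier polynomial-time algorithm for Problem 1, even for random $g$.

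Several ingredients are borrowed. Tarabunga [9] measured Bravyi's operator by Bell sampling, and found a restriction on its eigenvalues that corresponds to the congruence in Lemma 3. Lemma 1 is the Bell-sampling analogue of the determinantal Pauli spectrum of Collura et al. [18]. Fitting polynomials by linearization follows Arora and Ge [19]. That Hamming weight modulo 8 has degree three is a basic example in the theory of nonclassical polynomials [20]. Lemma 2 is related to the description of null designs by Graver and Jurkat [21].

## VI. Discussion and open questions

Outside a degenerate set, a pure free-fermionic state determines its Majorana operators, and Bell measurements find them efficiently. Tomography and testing of such states therefore need no prior knowledge of the encoding.

We have not obtained a polynomial-time algorithm for the worst case. When a cut has rank at most two, the encoding is not unique, but one could still ask for *some* encoding in which the state is free. It is also open whether $\kappa(g)$ is bounded below by a polynomial in $1/n$ and the smallest third singular value of a nontrivial cut. That would be a quantitative form of Theorem 3.

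We have not optimized the constants. The exponent $c_2$ is large, and $n_0$ comes from Ramsey's theorem. Theorems 1, 2(a), 2(b) and 4 do not depend on $n_0$. Finally, the linear system requires uncorrupted samples, and it would be useful to tolerate a constant fraction of errors.

---

# Supplemental material

## S1. Preliminaries

### A. Notation and basic definitions

Pauli operators on $k$ qubits are labelled, up to phase, by vectors in $\mathbb F_2^{2k}$, with symplectic form $[u,v]$. Bell outcomes $y$ are labelled by the same space. The eigenvalue of $P_u\otimes P_u$ on outcome $y$ is $(-1)^{[u,y]}$ times a sign that depends only on $u$. Every symplectic linear map of the labels is realized by an efficiently computable Clifford circuit.

We identify subsets of $[m]$ with vectors in $\mathbb F_2^m$ and write $u\cdot v=|u\cap v|\bmod2$. Let $E$ be the subspace of even sets, and let $H\supset\Sigma$ be the affine space $\{x:|x|\equiv n\bmod 2\}$. A *pair* is a two-element set. The pair $\{i,j\}$ is *short* if $|i-j|\le5$.

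Write $\Delta_uh(x)=h(x+u)-h(x)$. An $\mathbb F_2$-valued function on an affine space has degree at most $d$ exactly when its $d$-fold differences do not depend on $x$. These differences then define an alternating $d$-linear form, which is zero exactly when the degree is less than $d$. For a cubic we denote this form by $T_h(u,v,w)=\Delta_u\Delta_v\Delta_wh$. A cubic on $H$ extends to a cubic on $\mathbb F_2^m$.

A *transversal* of disjoint pairs $a,b,c$ is a triple that meets all three. If $J$ avoids these pairs and $|J|=n-3$, the eight sets $J\cup Z$ lie in $\Sigma$, and
$$\sum_{Z\text{ transversal}}h(J\cup Z)=T_h(a,b,c).\tag{S1}$$

We use two results of Ref. [1].

**Fact 1.** Pure free-fermionic states with $\|\Gamma-\Gamma'\|_\infty<2$ satisfy $\|g-g'\|_1\le\frac12\|\Gamma-\Gamma'\|_2$.

**Fact 2.** A polynomial-time algorithm uses $O(n^3\varepsilon^{-2}\log(n/\delta))$ copies of an $n$-qubit state and outputs a pure free-fermionic state. If the input is pure and free-fermionic, the trace-norm error is at most $\varepsilon$ with probability at least $1-\delta$.

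### B. The Bell distribution

The matrix $K=(I+i\Gamma)/2$ is a projector of rank $n$. Write $K=WW^\dagger$ with $W$ an $m\times n$ isometry. For $x\in\Sigma$ put $\Phi(x)=\det W_x$, where $W_x$ consists of the rows in $x$.

**Lemma 1.** *The distribution $\mu$ is supported on $\Sigma$, and there $\mu(x)=|\Phi(x)|^2$.*

*Proof.* We compare Fourier coefficients. For $S\subseteq[m]$, Wick's theorem gives
$$\mathbb E_\mu(-1)^{S\cdot x}=\langle\gamma_S\rangle^2=\det(-i\Gamma_{S,S}),$$
where $\gamma_S$ is the ordered product and both sides vanish for odd $|S|$. Let $D$ be the diagonal projector onto $S$. By the Cauchy–Binet formula,
$$\sum_{x\in\Sigma}|\Phi(x)|^2(-1)^{S\cdot x}=\det\big(W^\dagger(I-2D)W\big)=\det(I-2K_{S,S})=\det(-i\Gamma_{S,S}).\qquad\square$$

In particular, $\mathbb E x_j=1/2$ and $\operatorname{Cov}(x_j,x_l)=-\Gamma_{jl}^2/4\le0$ for $j\neq l$.

A free-fermionic unitary with orthogonal matrix $Q$ replaces $W$ by $QW$. The gate $\exp(\theta\gamma_j\gamma_{j+1}/2)$ therefore acts on $\Phi$ by a matrix that is affine in $(\cos\theta,\sin\theta)$. At $\theta=\pi/2$ it exchanges the coordinates $x_j$ and $x_{j+1}$, up to signs.

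### C. Cubics on the slice

**Lemma 2.** *Let $h$ be a cubic on $H$.*

*(i) If $h$ vanishes on $\Sigma$, there is a linear form $\ell$ such that, for all $u,v,w\in E$,*
$$T_h(u,v,w)=\ell(u)\,v\cdot w+\ell(v)\,u\cdot w+\ell(w)\,u\cdot v.\tag{S2}$$

*(ii) Otherwise, there are a cubic $f$ and disjoint short pairs $a,b,c$ such that $T_f(a,b,c)=1$, and $f(x)=1$ implies $h(x)=1$ for $x\in\Sigma$.*

*Proof.* We first show that an alternating trilinear form $T$ on $E$ that vanishes on disjoint pairs has the form (S2).

For a pair $c$ and a triple $\{i,j,l\}$ disjoint from it, consider $T(\{i,j\},\{i,l\},c)$. This is symmetric in $i,j,l$ because $T$ is alternating. Replacing $l$ by a new index $l'$ changes it by $T(\{i,j\},\{l,l'\},c)=0$. So it depends only on $c$, and we call it $\ell(c)$. Using a triple that avoids $p,q,r$ shows that $\ell(\{p,q\})+\ell(\{q,r\})=\ell(\{p,r\})$. Hence $\ell$ extends linearly to $E$.

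Subtract the right side of (S2) from $T$. The resulting alternating form $T'$ vanishes on pairs $a,b,c$ whenever $c$ is disjoint from $a\cup b$. Consider the basis $e_i=\{i,m\}$, $i<m$, of $E$. For distinct indices, $T'(e_i,e_j,e_l)$ is unchanged when $l$ is replaced by a new index, so it is a constant $s$. Then
$$0=T'(e_i+e_j,e_i+e_l,e_p)=3s,$$
and $T'=0$. Together with Eq. (S1), this proves (i).

The lower degrees are simpler. An alternating bilinear form that vanishes on disjoint pairs is constant on the $(e_i,e_j)$ with $i\ne j$, so it is a multiple of $u\cdot v$. A linear form that vanishes on all pairs is zero.

For (ii), let $h'$ be a polynomial on $H$ of least degree $d$ that agrees with $h$ on $\Sigma$. The quadratic $q(x)=\binom{|x|}2+\binom n2\bmod2$ vanishes on $\Sigma$, and its bilinear form on $E$ is $u\cdot v$. The trilinear form of $\ell q$ is the right side of (S2).

Suppose $d\ge1$ and the $d$-linear form of $h'$ vanished on disjoint pairs. For $d=3$ or $d=2$, we could lower the degree by subtracting $\ell q$ or a multiple of $q$. For $d=1$, the function $h'$ would be constant. So this form equals $1$ on some $d$ disjoint pairs. If $d=0$, then $h'=1$.

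Choose $3-d$ further disjoint pairs, and let $f$ be $h'$ multiplied by one variable from each. By Eq. (S1), $T_f(a,b,c)=1$ on the resulting three pairs. The elements of $c$ are joined by a path of short pairs avoiding the four points of $a\cup b$. By linearity, one pair on this path can replace $c$. Do the same for $b$ and then for $a$. $\square$

### D. Frames

A *frame* on $k$ qubits is a list $F=(P_1,\dots,P_{2k+1})$ of pairwise anticommuting Hermitian Pauli operators. Let $p_j$ be their labels. The first $2k$ labels have an invertible Gram matrix, so they form a basis, and the last label is their sum. Any two frames are therefore related, up to signs, by an efficiently computable Clifford unitary.

Let $(-1)^{\xi_j(y)}$, with $\xi_j(y)\in\{0,1\}$, be the eigenvalue of $P_j\otimes P_j$ on outcome $y$. Define
$$\nu_F(y)=\sum_j\xi_j(y)\in\mathbb Z,\qquad T_F(u,v,w)=\sum_j[p_j,u][p_j,v][p_j,w]\in\mathbb F_2 .$$

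**Lemma 3 (Two frames differ by a cubic).** *For any frames $F,F'$ and all $y$, we have $\nu_F(y)\equiv k\bmod2$ and $\nu_F(y)\equiv\nu_{F'}(y)\bmod4$. The function $(\nu_{F'}-\nu_F)/4\bmod2$ is a cubic with trilinear form $T_F+T_{F'}$.*

*Proof.* We claim that $i^{\nu_F(y)-k}$ is the eigenvalue of the swap of the two copies. The swap commutes with $U\otimes U$ for every unitary $U$, so it suffices to check one frame for each $k$.

Start from the frame $(1)$ on zero qubits. From a frame $(P_j)$ on $k-1$ qubits, form $(X\otimes I,\,Y\otimes I,\,Z\otimes P_j)$. On the new pair of qubits, the bits for $XX,YY,ZZ$ are $100$, $010$, $001$ or $111$, and only the last outcome is antisymmetric. If $d$ is the previous value of $\nu_F-k$, the new value is $d$, $d$, $-d$ or $2-d$, respectively. The claim follows by induction, and it gives both congruences.

Now regard $\xi_j=(1-(-1)^{\xi_j})/2$ as integer-valued. Then
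$$\Delta_u\Delta_v\Delta_w\xi_j=\pm4\,[p_j,u][p_j,v][p_j,w],$$
so $\Delta_u\Delta_v\Delta_w\nu_F\equiv4T_F(u,v,w)\bmod8$. Subtract these congruences for the two frames and divide by four. $\square$

## S2. Recovery of the encoding

Put $k=n-1$. Fix an $n$-qubit Clifford unitary $C_0$ with $C_0Z_nC_0^\dagger=Z_1\cdots Z_n$. When the last qubit is in $|0\rangle$, the operators $C_0^\dagger\,i\gamma_j\gamma_m\,C_0$, $j<m$, act on the first $k$ qubits as a frame $F_0$. This is our reference frame.

> **Algorithm 1: Recovering the encoding**
>
> **Step 1.** Take $O((N+\log(1/\delta))/\kappa)$ Bell samples of $\psi$. Find the group of Pauli operators $P$ for which $P\otimes P$ is constant on the samples, and read off $n$ from its size. Compute a Clifford unitary $C_1$ with $C_1|\psi\rangle=|\phi\rangle|0^{N-k}\rangle$, using one more copy to fix signs.
>
> **Step 2.** Take $O((n^3+\log(1/\delta))/\kappa)$ Bell samples $y$ of $\phi$. Solve for a cubic $\hat h$ with $\hat h(y)=(\nu_{F_0}(y)-k)/4\bmod2$ on all of them. Put $\hat T=T_{\hat h}+T_{F_0}$.
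>
> **Step 3.** Compute a frame $\hat F$ from $\hat T$ by Lemma 4.
>
> **Step 4.** Compute a Clifford unitary $C_2$ that takes $F_0$ to $\hat F$ up to signs. Return $\hat C=C_1^\dagger C_2C_0^\dagger$.

*Proof of Theorem 1.* We analyze the steps in order.

**Step 1 finds the checks.** Up to phase, write a Pauli operator as $P=C(\gamma_S\otimes P')C^\dagger$. If $P$ is in the check group, then $P\otimes P$ is constant. Otherwise there are two cases.

- If $P'$ is not diagonal, then $\langle P\rangle=0$ and the two eigenvalues are equally likely.
- If $P'$ is diagonal, then $S\ne\emptyset,[m]$, and the eigenvalue is $(-1)^{S\cdot x}$ up to a fixed sign. This is not constant on $\Sigma$.

In both cases each eigenvalue has probability at least $\kappa$. With $M$ samples, Step 1 fails with probability at most $2\cdot4^Ne^{-\kappa M}\le\delta/2$. The group is computed by linear algebra and has $N-k$ independent generators.

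**Hidden coordinates.** The bilinears commute with the checks, so they act on $\phi$ as $k$-qubit Pauli operators. Those coming from $i\gamma_j\gamma_m$, $j<m$, form a frame $F$. Since
$$(i\gamma_j\gamma_m)^{\otimes2}=-(\gamma_j\otimes\gamma_j)(\gamma_m\otimes\gamma_m),$$
the bits of $F$ are distributed as $\xi_j=x_j+x_m+1$ with $x\sim\mu$.

The map $y\mapsto\xi(y)$ is an affine bijection onto the vectors of parity $k$. Hence a Bell sample of $\phi$ is distributed as $Y(x)$, for an affine map $Y:H\to\mathbb F_2^{2k}$. For $x\in\Sigma$, either value of $x_m$ gives $\nu_F(Y(x))=k$.

The linear part of $Y$ is $\pi(u)=\sum_{j<m}u_jp_j$, because $[p_j,\pi(u)]=u_j+u_m$ for $u\in E$. The map $\pi$ is onto, has kernel $\{\emptyset,[m]\}$, and satisfies $[\pi u,\pi v]=u\cdot v$. It sends the pair $\{j,l\}$ to the label of the bilinear $i\gamma_j\gamma_l$.

**Step 2 finds the trilinear form.** By Lemma 3, $h^*=(\nu_{F_0}-\nu_F)/4\bmod2$ is a cubic, and it solves the linear system. There are at most $2^{m^3}$ cubics on $\mathbb F_2^{2k}$. By the definition of $\kappa$ and a union bound, with probability at least $1-\delta/2$ every solution $\hat h$ has $(\hat h+h^*)\circ Y=0$ on all of $\Sigma$.

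Lemmas 2(i) and 3 then give a linear form $\ell$ such that, for all even sets $u,v,w$ that avoid the index $m$,
$$\hat T(\pi u,\pi v,\pi w)=|u\cap v\cap w|+\ell(u)\,v\cdot w+\ell(v)\,u\cdot w+\ell(w)\,u\cdot v\pmod 2.\tag{S3}$$

**Step 3 finds the bilinears.** The next lemma requires no knowledge of $\pi$ or $\ell$.

**Lemma 4.** *From any trilinear form $\hat T$ satisfying (S3), one can compute in polynomial time the set $\{\pi(\{i,j\}):j\ne i\}$ for some $i\in[m]$.*

*Proof.* For an even set $S\ne\emptyset,[m]$, let $V_S$ be the image under $\pi$ of the even subsets of $S$. It has dimension $|S|-1$.

We first show how to compute the unordered pair $\{V_S,V_{S^c}\}$ from the vector $\pi(S)$. We call this *splitting* $\pi(S)$. The symplectic complement of $\pi(S)$ consists of the $\pi(v)$ with $|v\cap S|$ even. On this complement, Eq. (S3) shows that the two computable bilinear forms
$$\hat T(\pi S,\cdot,\cdot)\qquad\text{and}\qquad\hat T(\pi S,\cdot,\cdot)+[\cdot,\cdot]$$
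are $|S\cap v\cap w|$ and $|S^c\cap v\cap w|$ modulo 2, in some order. A vector $\pi(v)$ is in the radical of $|S\cap v\cap w|$ exactly when $v\cap S$ is $\emptyset$ or $S$. This means $\pi(v)\in V_{S^c}$. Likewise, the other radical is $V_S$.

We now maintain a partition of $[m]$ into even blocks, storing $\pi(S)$ and $V_S$ for each block $S$. Splitting any nonzero vector gives the first two blocks. If a block has $|S|\ge4$, choose a vector of $V_S$ other than $0$ and $\pi(S)$. It equals $\pi(S')$ for a nonempty proper even subset $S'\subset S$.

Split this vector. Of the two resulting spaces, only $V_{S'}$ lies in $V_S$. Indeed, the other contains the image of a pair with exactly one point in $S$, which is not orthogonal to $\pi(S)$. Splitting $\pi(S)+\pi(S')$ gives $V_{S\setminus S'}$ in the same way. After fewer than $n$ such refinements, the blocks are pairs $a_1,\dots,a_n$.

For each $t\ge2$, split $\pi(a_1)+\pi(a_t)$ and keep the space $V_{a_1\cup a_t}$, which is the one containing $\pi(a_1)$. List its four vectors that are not orthogonal to $\pi(a_1)$. The combined list consists of all $\pi(\{i,j\})$ with $i\in a_1$ and $j\notin a_1$.

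Fix one listed vector $\beta=\pi(\{i,j\})$. The listed vectors not orthogonal to $\beta$ are $\beta+\pi(a_1)$ and the $\pi(\{i,j'\})$ with $j'\notin a_1\cup\{j\}$. Discard the first, and add $\beta$ and $\pi(a_1)$. This is the required set. $\square$

**Step 4 gives a valid encoding.** The vectors from Lemma 4 label a frame $\hat F$. Together with their pairwise sums they label exactly the bilinears of $C$, so $\hat C$ is equivalent to $C$.

By construction, $\hat C^\dagger|\psi\rangle=|\hat g\rangle|0^{N-n}\rangle$ for some $n$-qubit state $\hat g$. Under $\hat C$, the operators $i\gamma_j\gamma_m$ act as the operators $s_j\,i\gamma_{\tau(j)}\gamma_{\tau(m)}$ do under $C$, for some permutation $\tau$ and signs $s_j$. Put $s_m=1$. The identity $\gamma_j\gamma_l=(i\gamma_j\gamma_m)(i\gamma_l\gamma_m)$ gives
$$\Gamma(\hat g)_{jl}=s_js_l\,\Gamma(g)_{\tau(j)\tau(l)}.$$
This matrix is orthogonal, so $\hat g$ is free-fermionic. All computations are linear algebra over $\mathbb F_2$ in polynomial dimension. $\square$

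## S3. Bounds on the cubic gap

For disjoint pairs $a,b,c$, define
$$\omega(a,b,c)=\sum_J\ \min_{Z\text{ transversal}}\mu(J\cup Z),$$
where $J$ ranges over the sets of size $n-3$ that avoid the pairs. If $T_f(a,b,c)=1$, Eq. (S1) shows that for each $J$ some $J\cup Z$ has $f=1$. Lemma 2(ii) therefore gives
$$\kappa(g)\ge\min\{\omega(a,b,c):a,b,c\text{ disjoint short pairs}\}.\tag{S4}$$

### A. Small local errors

**Lemma 5.** *Let $p(\theta_1,\dots,\theta_s)$ be a complex trigonometric polynomial of degree at most one in each variable. Let the $\theta_r$ be independent with densities at most $1/\sigma$. For $0<t\le1$,*
$$\Pr\big[\,|p|<t^s\sup|p|\,\big]\le4\pi s\sqrt t/\sigma.$$

*Proof.* For $s=1$, $|p|$ is a constant times a product of at most two factors $|e^{i\theta}-z|$. Each factor lies between $(1+|z|)\,|\sin((\theta-\arg z)/2)|$ and $1+|z|$. The sine has modulus below $\sqrt t$ on an arc of length at most $2\pi\sqrt t$. This proves the case $s=1$.

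In general, start at a maximizer of $|p|$ and replace its coordinates by the random ones, one at a time. Each replacement retains at least a fraction $t$ of the value, except with probability $4\pi\sqrt t/\sigma$. $\square$

**Lemma 6.** *There is an absolute constant $c_3$ such that, in the setting of Theorem 2(b), for all disjoint short pairs $a,b,c$ and all $\eta\in(0,1)$,*
$$\Pr\big[\omega(a,b,c)<(\eta\sigma/2)^{c_3}\big]\le\eta.$$

*Proof.* Enclose each pair in an interval of 12 indices and merge overlapping intervals. This gives at most three disjoint intervals $I_r$, with lengths between 12 and 36.

Let $\mathcal G$ consist of the gates that touch these intervals, together with all gates in their forward light cones. The gates of $\mathcal G$ act within a set $L\supseteq\bigcup_r I_r$ of size at most 252, and their number $s$ is bounded by an absolute constant. Every other gate can be commuted to act before $\mathcal G$. Condition on the angles of those other gates. Let $\Phi_0$ be the amplitude of Lemma 1 before $\mathcal G$, and $\Phi_\theta$ the amplitude after it.

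Call $x$ *balanced* if it has at least three ones and three zeros in each $I_r$. Under $|\Phi_0|^2$, the number $|x\cap I_r|$ has mean $|I_r|/2$ and variance at most $|I_r|/4$. By Chebyshev's inequality, each interval fails with probability at most $|I_r|/(|I_r|-4)^2\le3/16$. So the balanced sets have total probability at least $7/16$.

For each $J_0\subseteq L^c$ that has a balanced extension, let $x^*$ be one of largest amplitude, and put $\alpha(J_0)=|\Phi_0(x^*)|$. Then
$$\sum_{J_0}\alpha(J_0)^2\ge\tfrac7{16}\,2^{-252}.$$

Because $x^*$ is balanced, there is a set $J=J(J_0)$ avoiding $a\cup b\cup c$ with two properties. It agrees with $x^*$ outside the intervals. For each transversal $Z$, the set $J\cup Z$ has as many ones in each $I_r$ as $x^*$ does. Thus $J\cup Z$ is obtained from $x^*$ by permuting indices within the intervals.

Any such permutation is realized by 36 alternating layers of adjacent transpositions, by the odd–even sorting network [22]. Choosing the angles of $\mathcal G$ in $\{0,\pi/2\}$ accordingly shows that
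$$\sup_\theta|\Phi_\theta(J\cup Z)|\ge\alpha(J_0)\quad\text{for every transversal }Z.$$

Apply Lemma 5 with $\sqrt t=\eta\sigma/(64\pi s)$. For each $J_0$, all eight amplitudes have modulus at least $t^s\alpha(J_0)$, except with probability $\eta/2$. By Markov's inequality, with probability at least $1-\eta$ this holds for a family of $J_0$ carrying at least half of $\sum\alpha(J_0)^2$. Distinct $J_0$ give distinct $J$. In that event,
$$\omega(a,b,c)\ge\tfrac7{32}\,2^{-252}\,t^{2s},$$
which proves the lemma. $\square$

*Proof of Theorem 2(b).* There are at most $(10n)^3$ triples of short pairs. Use Lemma 6 with $\eta=\delta/(10n)^3$, a union bound, and Eq. (S4). $\square$

### B. Random states

*Proof of Theorem 2(a).* Condition on the parity of $g$. Then $\Gamma=Q\Gamma_0Q^T$ with $\Gamma_0$ fixed and $Q$ Haar-random in $\mathrm{SO}(m)$. Appending a brickwork circuit with uniform angles does not change this distribution. By Lemma 6, the median of each $\omega(a,b,c)$ is at least an absolute constant $2c_1>0$.

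For nearby $Q,Q'$, the contractivity of the trace norm and Fact 1 give
$$|\omega-\omega'|\le\|\mu-\mu'\|_1\le2\|g-g'\|_1\le\|\Gamma-\Gamma'\|_2\le2\|Q-Q'\|_2 .$$
So $\omega(a,b,c)$ is 2-Lipschitz in the Hilbert–Schmidt geodesic distance on $\mathrm{SO}(m)$, independently of $m$. Such a function falls more than $t$ below its median with probability $O(e^{-\Omega(mt^2)})$ [23]. Take $t=c_1$, and apply a union bound in Eq. (S4). $\square$

### C. A bound from the correlation matrix

For disjoint triples $A,B$, define
$$\zeta(A,B)=\sum_J|\Phi(J\cup A)\,\Phi(J\cup B)|,$$
where $J$ ranges over the sets of size $n-3$ that avoid $A\cup B$.

Call a family $\mathcal D$ of triples in $A\cup B$ *even* if each set of size at most two is contained in an even number of its members. Equivalently, every polynomial of degree at most two sums to zero over $\mathcal D$. The eight transversals of a partition into three pairs form an even family. So do all twenty triples, and hence so do the twelve non-transversals.

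**Lemma 7.** *There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$, and let $f$ be a cubic with $T_f(a,b,c)=1$ for some disjoint pairs. Then there are disjoint triples $A,B$ such that*
$$\sum_{Z\in\mathcal D}f(J\cup Z)=1$$
*for every $J$ as above and every even family $\mathcal D$ containing $A$.*

*Proof.* Write $f$ as a multilinear polynomial on $\mathbb F_2^m$, and let $f_Z$ be the coefficient of the cubic monomial on $Z$. Put $G=a\cup b\cup c$. Colour each point $p\notin G$ by $(f_{ijp})_{\{i,j\}\subset G}$, and each pair $\{p,q\}$ outside $G$ by $(f_{ipq})_{i\in G}$. The numbers of colours are bounded. By the pigeonhole principle and Ramsey's theorem, for $n\ge n_0$ there is a triple $B$ outside $G$ whose points have one colour and whose pairs have one colour.

For triples $Z\subset G\cup B$, the coefficient $f_Z$ now depends only on $Z\cap G$. Write it as $\chi(Z\cap G)$. Summing over the transversals $A$ of $a,b,c$ gives
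$$\sum_A\ \sum_{X\subseteq A}\chi(X)=\sum_Af_A=T_f(a,b,c)=1,$$
because each set of size at most two occurs an even number of times. Choose a transversal $A$ with $\sum_{X\subseteq A}\chi(X)=1$.

As a polynomial in the three bits indexed by $A$, the function $\chi$ then has top coefficient one. For triples $Z\subset A\cup B$, it follows that $f_Z$ equals the indicator of $Z=A$ plus a polynomial of degree at most two in $Z$. The same is true of $f(J\cup Z)$, since $f(J\cup Z)-f_Z$ has degree at most two in $Z$. Summing over $\mathcal D$ proves the claim. $\square$

**Lemma 8.** *Let $A,B$ be disjoint triples, let $J$ be as above, and write $\bar Z=(A\cup B)\setminus Z$. There is an even family $\mathcal D$ containing $A$ such that every $Z\in\mathcal D$ satisfies*
$$|\Phi(J\cup Z)\,\Phi(J\cup\bar Z)|\ge\tfrac18\,|\Phi(J\cup A)\,\Phi(J\cup B)|.$$

*Proof.* We may assume that the right side is nonzero. Modulo the span of the rows of $W$ in $J$, the rows in $A$ and the rows in $B$ are two bases of a three-dimensional space. Write $W_p\equiv\sum_{i\in A}O_{pi}W_i$ for $p\in B$, and put $R_{ip}=O_{pi}(O^{-1})_{ip}$. Every row and column of $R$ sums to one. By Cramer's rule, the triple $Z_{ip}=(A\setminus\{i\})\cup\{p\}$ satisfies
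$$|\Phi(J\cup Z_{ip})\,\Phi(J\cup\bar Z_{ip})|=|R_{ip}|\,|\Phi(J\cup A)\,\Phi(J\cup B)|.$$

Suppose some bijection $\tau:A\to B$ has $|R_{i\tau(i)}|\ge1/8$ for all $i$. Then take the transversals of the pairs $\{i,\tau(i)\}$. They are $A$, $B$, the $Z_{i\tau(i)}$ and their complements.

Otherwise, Hall's theorem gives an $s\times t$ block with $s+t=4$ whose entries all have modulus below $1/8$. This cannot be a whole row or column, so it is a block $\{i,i'\}\times\{p,p'\}$. The row and column sums force four of the remaining entries to lie within $1/4$ of $1$, and the fifth to lie within $1/2$ of $-1$.

Let $i''$ and $p''$ be the remaining indices. The eight triples $Z,\bar Z$ belonging to the small block are exactly the transversals of $\{i,i'\},\{p,p'\},\{i'',p''\}$. Take $\mathcal D$ to be the twelve other triples. $\square$

*Proof of Theorem 2(c).* Let $h$ be a cubic that does not vanish on $\Sigma$. Take $f$ from Lemma 2(ii), and $A,B$ from Lemma 7. For each $J$, Lemmas 7 and 8 give a triple $Z_J$ with $f(J\cup Z_J)=1$ that satisfies the inequality of Lemma 8. By the Cauchy–Schwarz inequality,
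$$\tfrac18\zeta(A,B)\le\sum_J|\Phi(J\cup Z_J)|\,|\Phi(J\cup\bar Z_J)|\le\sqrt{\mu(h=1)}.$$
Therefore
$$\kappa(g)\ge\tfrac1{64}\min_{A,B}\zeta(A,B)^2.\tag{S5}$$

To bound $\zeta$, expand the determinants below along their first three rows, and use the Cauchy–Binet formula with $W^\dagger W=I$. This gives
$$\sum_{|J|=n-3}\det\begin{pmatrix}W_A\\W_J\end{pmatrix}\overline{\det\begin{pmatrix}W_B\\W_J\end{pmatrix}}=\det(W_AW_B^\dagger)=\det K_{A,B}.$$
Terms in which $J$ meets $A\cup B$ vanish. So $\zeta(A,B)\ge|\det K_{A,B}|=|\det\Gamma_{A,B}|/8$, and the claim follows from Eq. (S5). $\square$

## S4. Uniqueness of the encoding

For a matroid with rank function $r$, the connectivity of a set $S$ is $\lambda(S)=r(S)+r(S^c)-r(S\cup S^c)$. We use Tutte's linking theorem [24]: for disjoint sets $A,B$, the minimum of $\lambda(S)$ over $A\subseteq S\subseteq B^c$ equals the largest connectivity of $A$ in a minor with ground set $A\cup B$.

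*Proof of Theorem 3.* We prove $2\Rightarrow3\Rightarrow1\Rightarrow2$.

**$2\Rightarrow3$.** Consider the matroid of the rows of $W$. Its bases form the support of $\mu$. Suppose $K_{S,S}$ has $n_1$ eigenvalues equal to one and $t$ eigenvalues in $(0,1)$. Then $r(S)=n_1+t$ and $r(S^c)=n-n_1$. Since $K_{S,S^c}K_{S^c,S}=K_{S,S}-K_{S,S}^2$, we get
$$\lambda(S)=t=\operatorname{rank}\Gamma_{S,S^c}.$$

Let $A,B$ be disjoint triples. By condition 2 and the linking theorem, some minor on $A\cup B$ has connectivity three. Both $A$ and $B$ are then bases of this minor. Every minor is obtained by contracting an independent set $J$ and deleting a coindependent set. So $J\cup A$ and $J\cup B$ are bases of the original matroid, and $\zeta(A,B)>0$. Equation (S5) gives $\kappa(g)>0$.

**$3\Rightarrow1$.** Suppose $\psi$ is also free in an encoding $C'$ of $n$ modes. By the analysis of Step 1, the only Pauli operators that have $\psi$ as an eigenvector are the checks of $C$. The two check groups have the same size, so they coincide.

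Let $F,F'$ be the two resulting frames acting on $\phi$. On every possible Bell sample, $\nu_F=\nu_{F'}=k$. Since $\kappa(g)>0$, the cubic $(\nu_{F'}-\nu_F)/4\bmod2$ vanishes on $Y(\Sigma)$. Hence $T_{F'}$ satisfies Eq. (S3) for the encoding $C$. It also satisfies that equation for $C'$, with $\ell=0$. One run of the procedure of Lemma 4 on $T_{F'}$ therefore yields the bilinears of both encodings, so they are equivalent.

**$1\Rightarrow2$.** Suppose a set $S$ violates condition 2. The rank of $\Gamma_{S,S^c}$ is the number of singular values of $\Gamma_{S,S}$ below one, so it has the parity of $|S|$. If $|S|$ is odd, the rank is one. Moving one index from the larger side to the smaller then gives rank at most two. So we may assume that $|S|$ is even and $4\le|S|\le m-4$.

In the normal form of $\Gamma_{S,S}$, all modes but at most one are pure. Let $\Pi_S$ be $\gamma_S$ with its phase chosen to make it Hermitian. Up to sign, it is the product of the parities of these modes. It therefore acts on $g$ as $\pm i\gamma'\gamma''$, where $\gamma',\gamma''$ are the Majorana operators of one normal mode.

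It follows that $g'=e^{i\pi\Pi_S/4}g$ is free-fermionic, so $\psi$ is free in the encoding $C'=Ce^{-i\pi\Pi_S/4}$. For $j\in S$ and $l\notin S$, the bilinear of $C'$ with indices $j,l$ is proportional to $C\gamma_{S\triangle\{j,l\}}C^\dagger$. This monomial has degree $|S|$, which is neither $2$ nor $m-2$. It is not a bilinear of $C$ modulo checks, so $C'$ is not equivalent to $C$. $\square$

## S5. Tomography and property testing

*Proof of Theorem 4.* Run Algorithm 1 with failure probability $\delta/3$. Reject if a step cannot be completed within its time bound or does not produce an object of the stated kind. Otherwise, apply Fact 2 to the $N$-qubit state $\hat C^\dagger\rho\,\hat C$, with accuracy $\varepsilon/4$ and failure probability $\delta/3$. Let $\hat\psi$ be $\hat C$ applied to the output.

Under the assumption of (i), the decoded state $\hat g\otimes0^{N-n}$ is free-fermionic. So with probability at least $1-2\delta/3$ we have $\|\hat\psi-\rho\|_1\le\varepsilon/4$. Both states are pure, so this gives
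$$1-\langle\hat\psi|\rho|\hat\psi\rangle\le\varepsilon^2/64.$$
For an arbitrary $\rho$ with $\|\hat\psi-\rho\|_1>\varepsilon$, the Fuchs–van de Graaf inequality gives instead
$$1-\langle\hat\psi|\rho|\hat\psi\rangle>\varepsilon^2/4.$$

Measure the projector onto $\hat\psi$ on $O(\varepsilon^{-2}\log(3/\delta))$ fresh copies, by running its preparation circuit backwards. Output $\hat\psi$ if the fraction of failures is at most $\varepsilon^2/8$, and reject otherwise. By the Chernoff bound, this distinguishes the two cases with error probability at most $\delta/3$. Both guarantees follow, and adding the copies used in the three stages gives the stated bound. $\square$
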